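\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amsthm, amsmath, amssymb, mathrsfs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\oo}{\mathscr{O}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ti}{{2\to\infty}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Counting Walks Shows that PCA with Varimax\\ Recovers the Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rohe and Zeng proved that Principal Components Analysis (PCA), followed by a Varimax rotation, recovers every row of the factor matrix in a sparse semi-parametric factor model whose factors are independent and leptokurtic. Their proof combines two entrywise perturbation theorems, a matrix Bernstein inequality, a covering argument, and second order calculus on the orthogonal group. This paper gives a short, self-contained proof that uses none of these. One count of walks controls the noise, an exact identity disposes of the recentering step, and an inequality for doubly stochastic matrices locates the Varimax solution. The shorter argument also proves more. With $\Delta_n$ playing the role of the expected degree, the error bound improves from $\Delta_n^{-.24}\log^{2.75}n$ to $\Delta_n^{-1/2}\log^{2.5}n$, and the required growth of $\Delta_n$ drops from $\log^{11.1}n$ to $\log^5 n$.
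\end{abstract}

\vspace{.1in}

Factor analysts have rotated their axes toward sparsity since the time of \cite{thurstone}, although no rotation is better than another when the factors are Gaussian \citep{anderson}. The usual tool is the Varimax criterion of \cite{kaiser}. For $U\in\R^{n\times k}$, it assigns to a $k\times k$ orthogonal matrix $R$ the score
\begin{equation}\label{eq:varimax}
v(R,U)=\sum_{\ell=1}^k\left\{\frac1n\sum_{i=1}^n[UR]_{i\ell}^4-\Big(\frac1n\sum_{i=1}^n[UR]_{i\ell}^2\Big)^2\right\}.
\end{equation}
\cite{rz} explained why this works. Their main result, Theorem 4.1, says that the highest scoring rotation of the principal components estimates $Z$ in the following model, uniformly over the rows.\footnote{Numbered results of \cite{rz} refer to the arXiv version of April 2020.}

\begin{definition}\label{def:model}
In the \textbf{semi-parametric factor model}, $Z\in\R^{n\times k}$ and $Y\in\R^{d\times k}$ are unobserved. Given these matrices, the entries of the data matrix $A\in\R^{n\times d}$ are independent and
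\[\A=\E(A\mid Z,Y)=\rho_nZBY^T,\]
where $B\in\R^{k\times k}$ and the number $\rho_n>0$ sets the sparsity.
\end{definition}

The rotation is identified by a condition on the fourth moments of $Z$.

\begin{definition}
The kurtosis of a random variable $X$ is $\E(X-\E X)^4/\mathrm{Var}(X)^2$. When it exceeds three, $X$ is called \textbf{leptokurtic}.
\end{definition}

The reason for the theorem is a brief calculation with fourth moments, yet its proof runs through three appendices. There are two obstacles. The singular vectors depend on the noise, which makes their individual rows hard to control. And Varimax is a nonconvex problem whose input is both perturbed and arbitrarily rotated.

Later work has extended the theory in other directions. \cite{cape24} builds on the original analysis to show that a fixed row is asymptotically normal in Stochastic Blockmodels, and notes that this does not improve the uniform bound. \cite{bing} obtain optimal rates for the loadings from a different, deflated, form of Varimax under additive Gaussian noise. \cite{huanggu} apply Varimax to likelihood-based estimates, which they study by leave-one-out arguments.

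This paper returns to the original estimator and model and removes each obstacle with an elementary inequality. Beyond the inequalities of Markov and Cauchy--Schwarz, the proof quotes only two textbook facts, Weyl's inequality and Birkhoff's theorem. Its closest antecedents are the moment bounds of \cite{ekyy} for powers of a sparse random matrix and the analysis of the $\ell_4$ norm on the orthogonal group by \cite{zhai}.

Section \ref{sec:alg} recalls the estimator. Section \ref{sec:intuition} presents the three ideas in the proof. Section \ref{sec:main} states the main theorem and deduces the theorem of Rohe and Zeng. Section \ref{sec:earlier} compares the two proofs and traces the ingredients to their sources. Appendices \ref{app:pop} through \ref{app:walk} contain the complete proof.

\vspace{.1in}\noindent
\textbf{Key Notation:} The $k\times k$ orthogonal matrices form $\oo(k)$, and the signed permutation matrices form $\pp(k)$. With $\1_a$ the all-ones vector, $C_a=I_a-\1_a\1_a^T/a$ is the centering projection. For a matrix $M$, the row vector $M_i$ is its $i$th row and $\|M\|_\ti=\max_i\|M_i\|_2$. The spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$. Note that $\|MM'\|_\ti\le\|M\|_\ti\|M'\|$. Put $\widetilde Z=C_nZ$, $\widetilde Y=C_dY$, $\widehat\Sigma_Z=\widetilde Z^T\widetilde Z/n$, $\widehat\Sigma_Y=\widetilde Y^T\widetilde Y/d$, and $Z^o=Z-\E Z$. The noise is $E=A-\A$. Finally, $\Delta_n=n\rho_n$ and $\bar\rho_n=\max_{i,j}|\A_{ij}|$. Limits are taken as $n\to\infty$ with $k$ fixed, and $n\asymp d$ means that $d/n$ stays between two positive constants.

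\section{\texttt{vsp}: PCA with Varimax}\label{sec:alg}

\cite{rz} call their estimator Vintage Sparse PCA, or \texttt{vsp}. Their main theorem concerns the version with centering and recentering.

\begin{enumerate}
\item[] Algorithm: \texttt{vsp}, with input $A$ and $k$.
\item \textbf{Centering.} Form $\widetilde A=C_nAC_d$. This subtracts the row and column means and adds back the grand mean.
\item \textbf{SVD.} Place the $k$ largest singular values of $\widetilde A$ in a diagonal matrix $\widehat D$, and corresponding singular vectors in $\widehat U\in\R^{n\times k}$ and $\widehat V\in\R^{d\times k}$.
\item \textbf{Varimax.} Take any $\widehat R$ that maximizes $v(R,\widehat U)$ over $\oo(k)$.
\item[-] Output the factors and their estimated means,
\[\widehat Z=\sqrt n\,\widehat U\widehat R\qquad\mbox{and}\qquad\widehat\mu_Z=\sqrt n\,(\1_n^TA/n)\,\widehat V\widehat D^{-1}\widehat R.\]
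\end{enumerate}
The estimate of $Z$ is $\widehat Z+\1_n\widehat\mu_Z$. The proof shows that $\widehat D$ is invertible with probability tending to one, so the output may be defined arbitrarily when it is not.

\section{Intuition from an identity, a norm, and an inequality}\label{sec:intuition}

\begin{quote}
One observation handles each step of \texttt{vsp}. The singular vectors of $\A$ play no role in any of them; the estimate is compared with $Z$ directly.
\end{quote}

The first observation is that recentering exactly undoes the centering on the left.

\begin{prop}\label{prop:identity}[Step 1]
Suppose that $\widehat D$ is invertible and put $S=\sqrt n\,A\widehat V\widehat D^{-1}$. Then
\begin{equation}\label{eq:svd}
\widehat U\widehat D=C_nA\widehat V,\qquad \widehat V\widehat D=C_dA^T\widehat U,
\end{equation}
\begin{equation}\label{eq:identity}
\sqrt n\,\widehat U=C_nS,\qquad \widehat Z+\1_n\widehat\mu_Z=S\widehat R.
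\end{equation}
\end{prop}

Substituting $A=\rho_nZBY^T+E$ splits $S$ into a mixture of the factors and a noise term,
\begin{equation}\label{eq:split}
S=ZM+F,\qquad M=\sqrt n\,\rho_nBY^T\widehat V\widehat D^{-1},\qquad F=\sqrt n\,E\widehat V\widehat D^{-1}.
\end{equation}
So it is enough to show that every row of $F$ is small and that the $k\times k$ matrix $M\widehat R$ is nearly a signed permutation.

The second observation deals with the dependence between $E$ and $\widehat V$ created by step 2. For a number $\tau$ somewhat larger than $\|E\|$, define
\begin{equation}\label{eq:norm}
H=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}\qquad\mbox{and}\qquad\|x\|_*=\sup_{s=0,1,2,\dots}\tau^{-s}\|H^sx\|_\infty .
\end{equation}
This norm dominates the largest coordinate, and $H$ stretches it by at most $\tau$. That holds for \emph{every} vector, including one that depends on $E$. A stacked pair of singular vectors $w$ solves $\sigma w=Hw+y$ with $\sigma\ge2\tau$, so $\|w\|_*\le2\|y\|_*/\sigma$. Here $y$ is a combination of $2k+2$ vectors that do not involve the noise. For each of those, a count of walks shows that $\|\cdot\|_*$ and $\|\cdot\|_\infty$ agree with high probability.

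The third observation concerns the population Varimax criterion under the identification assumption of \cite{rz}.

\begin{assumption}\label{as:varimax}
The rows of $Z$ are iid. The $k$ coordinates of a row are independent, have variance one, and are leptokurtic, with kurtoses $\kappa_1,\dots,\kappa_k$.
\end{assumption}

Put $\gamma=\min_j\kappa_j-3>0$ and, for $Q\in\R^{k\times k}$,
\[f(Q)=\sum_{\ell=1}^k\E\,[Z^oQ]_{1\ell}^4.\]

\begin{prop}\label{prop:growth}[Step 3]
Under Assumption \ref{as:varimax}, for every $Q\in\oo(k)$ there is a $P\in\pp(k)$ with
\[f(P)-f(Q)\ \ge\ \frac\gamma2\,\|Q-P\|_F^2.\]
\end{prop}

Because this holds on all of $\oo(k)$, no preliminary consistency argument or local expansion is needed. The sample criterion differs from $f$ by a quartic polynomial with small coefficients, hence with a small Lipschitz constant. Moving away from $P$ therefore gains at most linearly and loses quadratically, which pins down the maximizer. Appendix \ref{app:pop} proves both propositions.

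\section{The main theorem}\label{sec:main}

\begin{quote}
Theorem \ref{thm:main} keeps the model and the tail conditions of \cite{rz} and gives a smaller error over a wider range of sparsity. Their theorem is Corollary \ref{cor:rz}.
\end{quote}

\begin{assumption}\label{as:factors}
Within each column of $Z$ and of $Y$, the entries share a distribution that is the same for all $n$ and whose moment generating function is finite near zero. The columns of $Y$ are not degenerate, in the sense that $\|\widehat\Sigma_Y^{-1}\|=O_p(1)$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all large $n$, all $i$ and $j$, and all integers $m\ge2$,
\[\E(E_{ij}^m\mid Z,Y)\le\max\{(m-1)!\,\bar\rho_n^{\,m/2},\ \bar\rho_n\}.\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let $A$ follow Definition \ref{def:model} with a fixed invertible $B$, and let Assumptions \ref{as:varimax}, \ref{as:factors}, and \ref{as:noise} hold. If $n\asymp d$ and $\Delta_n\ge\log^5n$ for large $n$, then there are random $P_n\in\pp(k)$ such that
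\[\|(\widehat Z+\1_n\widehat\mu_Z)-ZP_n\|_\ti=O_p\big(\Delta_n^{-1/2}\log^{5/2}n+n^{-1/2}\log n\big).\]
\end{theorem}

For bounded $\rho_n$, the first term dominates. More generally, when $1\le\Delta_n=O(n^2)$, both terms are $O(\Delta_n^{-1/4}\log^{5/2}n)$. This gives the following.

\begin{corollary}\label{cor:rz}[Theorem 4.1 of \cite{rz}]
In the same setting, suppose that $\Delta_n/\log^{11.1}n\to\infty$ and that $\rho_n$ is bounded, or merely $O(n)$. Then
\[\|(\widehat Z+\1_n\widehat\mu_Z)-ZP_n\|_\ti=O_p(\Delta_n^{-.24}\log^{2.75}n).\]
\end{corollary}

\begin{remark}[Two conditions left implicit in the original statement]
Both are used in the original proof, and neither can simply be dropped.

The first is $\|\widehat\Sigma_Y^{-1}\|=O_p(1)$, which \cite{rz} invoke in proving their Proposition C.7. It holds whenever the rows of $Y$ are iid with nonsingular covariance. Without it, the rows of $Y$ could all be equal, and $\A$ would involve only one linear combination of the $k$ factors.

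The second is an upper bound on $\rho_n$. Their Section C.3 uses $\rho_n=O(1)$ to absorb a negative power of $n$ into the same power of $\Delta_n$. To see that some bound is necessary, note that each column of $\widehat Z+\1_n\widehat\mu_Z$ has sample standard deviation exactly one. By the central limit theorem, that of a column of $Z$ differs from one on the scale $n^{-1/2}$. So the error is never $o_p(n^{-1/2})$, and the rate in Corollary \ref{cor:rz} is false for $\rho_n=n^2$. Theorem \ref{thm:main} itself has no upper bound on $\rho_n$.\footnote{\cite{rz} also write $\rho_n$ for the average entry of $\A$. That average is the scale factor in Definition \ref{def:model} times an $O_p(1)$ variable. So, defining $\Delta_n$ through the average only strengthens the lower bound assumed on $\Delta_n$ and weakens the conclusion.}
\end{remark}

Appendix \ref{app:main} proves Theorem \ref{thm:main}.

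\section{Relationship to earlier arguments}\label{sec:earlier}

\begin{quote}
The individual devices have precedents. What this paper contributes is a way of combining them under which most steps of the original proof are no longer needed.
\end{quote}

Table \ref{tab:compare} lists the tasks in the original proof and what becomes of each.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{1.3in}|p{2.3in}|p{1.7in}|}
\hline
\textbf{Task}&\textbf{Rohe and Zeng}&\textbf{This paper}\\
\hline
Norm of the noise&Matrix Bernstein \citep{tropp}&Lemma \ref{lem:walk}\\
\hline
Rows of the singular vectors&A modified theorem of \cite{ctpa}, with a path count cited from \cite{ekyy} and \cite{mao}&Lemma \ref{lem:walk} again, and the triangle inequality for $\|\cdot\|_*$\\
\hline
Centering&A theorem of \cite{ctpb}&Two more fixed vectors\\
\hline
Recentering&Two separate error bounds&The identity \eqref{eq:identity}\\
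\hline
Sampling error in Varimax&Truncation and a covering of $\oo(k)$&Finitely many sample means\\
\hline
Location of the maximizer&First and second order conditions and two Taylor expansions on $\oo(k)$&Proposition \ref{prop:growth}, used once\\
\hline
\end{tabular}
\caption{The tools used in the two proofs.}\label{tab:compare}
\end{table}

\subsection{Entrywise bounds for eigenvectors}

\cite{ekyy} expand an eigenvector in a Neumann series and bound the coordinates of $H^sx$ by high moments; see their Lemma 7.10. \cite{mao}, \cite{eldridge}, and \cite{ctpa} develop this strategy for low rank models, and it is the strategy followed here. The norm \eqref{eq:norm}, a classical renorming device \citep{rota}, takes the place of the series. Sorting the steps of a walk by whether they reach a new vertex is familiar from the trace method of \cite{furedi}. In Lemma \ref{lem:walk}, the moment hypothesis is scaled so that new and old vertices carry the same total weight. The count then takes one paragraph and also bounds $\|H\|$.

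The main alternative is the leave-one-out method \citep{abbe}. It needs a spectral norm bound, a concentration inequality for the rows, and a perturbation analysis of one auxiliary matrix for each row.

\subsection{Fourth moments and Independent Components Analysis}

The formula \eqref{eq:f} for $f$ and the passage to doubly stochastic matrices appear in the proof of Theorem 3.1 of \cite{rz}, where they identify the exact maximizers. \cite{zhai} show that an orthogonal matrix with nearly maximal $\ell_4$ norm is near a signed permutation. Proposition \ref{prop:growth} is a weighted form of their lemma, derived here from Birkhoff's theorem.

Playing quadratic growth against a Lipschitz perturbation is standard in optimization \citep[Section 4.4]{bonnans}. It is the source of the improved exponent: the original proof uses only the uniform size of the perturbation, which costs a square root. In Independent Components Analysis, errors of the same order as the error in the moments have been obtained by local expansions \citep{miettinen, ribot}.

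\section{Discussion}

Row-wise consistency of \texttt{vsp} rests on two facts. Powers of the noise matrix do not concentrate a fixed vector on a few coordinates, and the population Varimax criterion falls off quadratically from the signed permutations. Both have short direct proofs, and together they give a uniform error of order $\Delta_n^{-1/2}$ up to logarithms. This is the scale of the fluctuations that \cite{cape24} finds for a single row in blockmodels.

The powers of $\log n$ are not claimed to be optimal. As in \cite{rz}, the result is about a global maximizer of Varimax and says nothing about how to compute one. Their corollaries for blockmodels and topic models use other forms of centering and are not reproved here.

\newpage
\appendix

\section{Proofs for Propositions \ref{prop:identity} and \ref{prop:growth}}\label{app:pop}

\begin{proof}[Proof of Proposition \ref{prop:identity}]
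The singular vectors satisfy $\widehat U\widehat D=C_nAC_d\widehat V$ and $\widehat V\widehat D=C_dA^TC_n\widehat U$. Since $\widehat D$ is invertible, these force $C_n\widehat U=\widehat U$ and $C_d\widehat V=\widehat V$, which gives \eqref{eq:svd} and $\sqrt n\,\widehat U=C_nS$. Now add $\widehat Z=C_nS\widehat R$ to $\1_n\widehat\mu_Z=(I_n-C_n)S\widehat R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
The coordinates of $Z_1^o$ are independent with mean zero and variance one. So, for a unit vector $q$,
\[\E(Z_1^oq)^4=\sum_j\kappa_jq_j^4+3\sum_{j\ne j'}q_j^2q_{j'}^2=3+\sum_j(\kappa_j-3)q_j^4.\]
Summing over the columns of $Q\in\oo(k)$,
\begin{equation}\label{eq:f}
f(Q)=3k+\sum_j(\kappa_j-3)\sum_\ell Q_{j\ell}^4.
\end{equation}
Each inner sum is at most one, and it equals one for a signed permutation. Hence $f(P)-f(Q)\ge\gamma\big(k-\sum_{j,\ell}Q_{j\ell}^4\big)$ for all $P\in\pp(k)$.

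The theorem of \cite{birkhoff} says that every doubly stochastic matrix is a convex combination of permutation matrices. Thus the linear function $T\mapsto\sum_{j,\ell}T_{j\ell}Q_{j\ell}^2$ is at least as large at some permutation $\pi$ as at the doubly stochastic matrix $(Q_{j\ell}^2)$. Let $P\in\pp(k)$ have its nonzero entries in positions $(j,\pi(j))$, with $P_{j\pi(j)}Q_{j\pi(j)}\ge0$. Then
\[\sum_{j,\ell}Q_{j\ell}^4\le\sum_jQ_{j\pi(j)}^2\le\sum_j|Q_{j\pi(j)}|=\mathrm{tr}(P^TQ)=k-\tfrac12\|Q-P\|_F^2.\qedhere\]
\end{proof}

\section{Proof of the main theorem}\label{app:main}

Throughout this appendix the hypotheses of Theorem \ref{thm:main} are in force, and
\[\eta=\Delta_n^{-1/2}\log^{3/2}n+n^{-1/2}.\]
Because $\Delta_n\ge\log^5n$, we have $\eta\log n=O(1)$. The theorem follows from one proposition about the SVD and one about Varimax.

\begin{prop}\label{prop:pca}
The matrix $\widehat D$ is invertible with probability tending to one. There is a random $W\in\oo(k)$ such that $\Xi=SW^T-Z$ satisfies
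\[\|\Xi\|_F=O_p(\eta\sqrt n)\qquad\mbox{and}\qquad\|\Xi\|_\ti=O_p(\eta\log n).\]
\end{prop}

\begin{prop}\label{prop:rotation}
For $\widehat Q=W\widehat R$, there is a random $P_n\in\pp(k)$ such that $\|\widehat Q-P_n\|_F=O_p(\eta)$.
\end{prop}

The proofs use three routine consequences of Assumptions \ref{as:varimax} and \ref{as:factors},
\begin{equation}\label{eq:routine}
\begin{gathered}
\|Z\|_\ti+\|Y\|_\ti=O_p(\log n),\qquad\|Z\|_F+\|Y\|_F=O_p(\sqrt n),\\
\|\widehat\Sigma_Z-I_k\|=O_p(n^{-1/2}).
\end{gathered}
\end{equation}
They follow, in order, from a union bound over exponential tails, Markov's inequality, and Chebyshev's inequality.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:identity}, $\widehat Z+\1_n\widehat\mu_Z=S\widehat R=(Z+\Xi)\widehat Q$. Therefore
\[\|(\widehat Z+\1_n\widehat\mu_Z)-ZP_n\|_\ti\le\|Z\|_\ti\|\widehat Q-P_n\|+\|\Xi\|_\ti=O_p(\eta\log n).\qedhere\]
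\end{proof}

\subsection{Proof of Proposition \ref{prop:pca}}

All that is needed about the noise is in the next lemma, which is proved in Appendix \ref{app:walk}. Recall $H$ from \eqref{eq:norm}, and note that $\|H\|=\|E\|$.

\begin{lemma}\label{lem:noise}
There is a positive $\tau=O_p(\eta\Delta_n)$, determined by $(Z,Y)$, with the following property. If $x\in\R^{n+d}$ is determined by $(Z,Y)$, then with probability tending to one,
\[\|H\|\le\tau\qquad\mbox{and}\qquad\|H^sx\|_\infty\le\tau^s\|x\|_\infty\ \mbox{ for all integers } s\ge0.\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:pca}]
Apply Lemma \ref{lem:noise} to each of the $2k+2$ columns of
\[G=\begin{pmatrix}Z&\1_n&0&0\\0&0&Y&\1_d\end{pmatrix},\]
and work on the event where all of its conclusions hold. Because $\|H\|\le\tau$, the supremum in \eqref{eq:norm} is finite and defines a norm. By its definition,
\begin{equation}\label{eq:normfacts}
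\|x\|_\infty\le\|x\|_*\qquad\mbox{and}\qquad\|Hx\|_*\le\tau\|x\|_*\qquad\mbox{for every }x\in\R^{n+d}.
\end{equation}
By the lemma and \eqref{eq:routine}, each column $x$ of $G$ has $\|x\|_*=\|x\|_\infty=O_p(\log n)$.

\vspace{.05in}\noindent\textbf{The singular values are large.}
We have $\widetilde A=\rho_n\widetilde ZB\widetilde Y^T+C_nEC_d$. The $k$th singular value $\lambda$ of the first term is at least $\rho_n$ times the product of the $k$th singular values of $\widetilde Z$, $B$, and $\widetilde Y$. So $1/\lambda=O_p(1/\Delta_n)$, by \eqref{eq:routine} and Assumption \ref{as:factors}. The second term has norm at most $\tau=o_p(\Delta_n)$. Weyl's inequality says that a perturbation moves each singular value by at most its spectral norm. Thus, with probability tending to one, each diagonal entry of $\widehat D$ is at least $\lambda-\tau\ge2\tau$, and
\[\|\widehat D^{-1}\|=O_p(1/\Delta_n).\]
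Restrict to this event as well. For the matrices in \eqref{eq:split}, it follows that
\begin{equation}\label{eq:easy}
\|M\|=O_p(1)\qquad\mbox{and}\qquad\|F\|_F\le\sqrt{nk}\,\tau\|\widehat D^{-1}\|=O_p(\eta\sqrt n).
\end{equation}

\vspace{.05in}\noindent\textbf{The rows of $F$ are small.}
Let $u$ and $v$ be matching columns of $\widehat U$ and $\widehat V$, with singular value $\sigma$, and stack them as $w\in\R^{n+d}$. Writing out \eqref{eq:svd} with $A=E+\rho_nZBY^T$ gives
\[\sigma w=Hw+y,\qquad\mbox{where}\qquad
y=\begin{pmatrix}Z\,(\rho_nBY^Tv)-\1_n\,(\1_n^TAv/n)\\ Y(\rho_nB^TZ^Tu)-\1_d\,(\1_d^TA^Tu/d)\end{pmatrix}.\]
So $y$ is a linear combination of the columns of $G$. By \eqref{eq:routine} and $\|A\|\le\|\A\|+\tau=O_p(\Delta_n)$, its coefficients are $O_p(\Delta_n/\sqrt n)$. Hence $\|y\|_*=O_p(\Delta_nn^{-1/2}\log n)$. By \eqref{eq:normfacts}, $\sigma\|w\|_*\le\tau\|w\|_*+\|y\|_*$. Since $\sigma\ge2\tau$,
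\[\|w\|_*\le2\|y\|_*/\sigma=O_p(n^{-1/2}\log n).\]
The corresponding column of $F$ is $\sqrt n\,Ev/\sigma$, and $\|Ev\|_\infty\le\|Hw\|_*\le\tau\|w\|_*$. As $\tau/\sigma=O_p(\eta)$ and $k$ is fixed,
\begin{equation}\label{eq:rows}
\|F\|_\ti=O_p(\eta\log n).
\end{equation}

\vspace{.05in}\noindent\textbf{The matrix $M$ is nearly orthogonal.}
By \eqref{eq:identity} and \eqref{eq:split}, $\sqrt n\,\widehat U=\widetilde ZM+C_nF$. With \eqref{eq:routine} and \eqref{eq:easy}, this gives
\[I_k=\widehat U^T\widehat U=M^T\widehat\Sigma_ZM+O_p(\eta)=M^TM+O_p(\eta).\]
Obtain $W\in\oo(k)$ from an SVD of $M$ by replacing each singular value with one. Since $|a-1|\le|a^2-1|$ for $a\ge0$, we get $\|M-W\|\le\|M^TM-I_k\|=O_p(\eta)$. Finally,
\[\Xi=\big(Z(M-W)+F\big)W^T,\]
and both claims follow from \eqref{eq:routine}, \eqref{eq:easy}, and \eqref{eq:rows}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rotation}}

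\begin{proof}
Put $X=\sqrt n\,\widehat UW^T=C_n(Z+\Xi)$. For $R\in\oo(k)$, the columns of $\widehat UR$ have unit length, so the subtracted term in \eqref{eq:varimax} does not depend on $R$. Also, $\sqrt n\,\widehat UR=XWR$. Therefore $\widehat Q$ maximizes
\[\widehat f(Q)=\sum_{\ell=1}^k\frac1n\sum_{i=1}^n[XQ]_{i\ell}^4\qquad\mbox{over }Q\in\oo(k).\]

Let $\Gamma=X-Z^o=C_n\Xi-(I_n-C_n)Z^o$. Each row of $(I_n-C_n)Z^o$ is the average row of $Z^o$, which is $O_p(n^{-1/2})$. Centering does not increase the Frobenius norm and at most doubles the $2\to\infty$ norm. So Proposition \ref{prop:pca} gives $\|\Gamma\|_F=O_p(\eta\sqrt n)$ and $\|\Gamma\|_\ti=O_p(\eta\log n)=O_p(1)$.

Let $\phi$ be a monomial of degree four in $k$ variables. Changing one factor at a time shows that $|\phi(X_i)-\phi(Z_i^o)|\le4\|\Gamma_i\|_2(\|Z_i^o\|_2+\|\Gamma_i\|_2)^3$. By Cauchy--Schwarz and $\E\|Z_1^o\|_2^6<\infty$,
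\[\frac1n\sum_i|\phi(X_i)-\phi(Z_i^o)|\le\frac{4\|\Gamma\|_F}{\sqrt n}\Big(\frac1n\sum_i\big(\|Z_i^o\|_2+\|\Gamma\|_\ti\big)^6\Big)^{1/2}=O_p(\eta).\]
By Chebyshev's inequality, $n^{-1}\sum_i\phi(Z_i^o)=\E\phi(Z_1^o)+O_p(n^{-1/2})$. Together,
\[\frac1n\sum_i\phi(X_i)-\E\phi(Z_1^o)=O_p(\eta).\]

The function $g=\widehat f-f$ is a quartic polynomial in the entries of $Q$, and its finitely many coefficients are fixed multiples of these differences. So on the bounded convex set $\{Q:\|Q\|\le1\}$, it has a Lipschitz constant $K=O_p(\eta)$ for the Frobenius norm. Let $P_n$ be the signed permutation that Proposition \ref{prop:growth} provides for $\widehat Q$. Since $\widehat f(\widehat Q)\ge\widehat f(P_n)$,
\[\frac\gamma2\|\widehat Q-P_n\|_F^2\le f(P_n)-f(\widehat Q)\le g(\widehat Q)-g(P_n)\le K\|\widehat Q-P_n\|_F.\]
Hence $\|\widehat Q-P_n\|_F\le2K/\gamma$.
\end{proof}

\section{Technical proofs: counting walks}\label{app:walk}

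\begin{lemma}\label{lem:walk}
Let $H$ be a symmetric $N\times N$ random matrix with independent entries on and above the diagonal. Let $L\le N$ be a positive integer, let $b>0$, and suppose that
\begin{equation}\label{eq:moment}
|\E H_{ij}^m|\le b^mL/N\qquad\mbox{for all }i,j\mbox{ and }1\le m\le L.
\end{equation}
Then, for any nonrandom $x$ with $\|x\|_\infty\le1$, any $i$, and any positive integers $p,s$ with $ps\le L$,
\[\big|\E\big[(H^sx)_i^{\,p}\big]\big|\le(2bL)^{ps}.\]
\end{lemma}

\begin{proof}
Expand $(H^sx)_i^{\,p}$ as a sum over lists of $p$ walks on $\{1,\dots,N\}$, each starting at $i$ and taking $s$ steps. The term of a list is the product of the entries of $H$ along its $ps$ steps, times $p$ coordinates of $x$. Read the steps in order, one walk after another. Call a step \emph{fresh} if it ends at a vertex that has not yet been visited, where $i$ counts as visited from the start. A fresh step crosses an undirected edge that no earlier step has used. So a list with $t$ fresh steps uses at least $t$ distinct edges. By independence, \eqref{eq:moment}, and $L/N\le1$, the expectation of its term is at most $b^{ps}(L/N)^t$ in absolute value.

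Now sum $(L/N)^t$ over all lists, one step at a time. Whatever the earlier steps were, the next step has at most $N$ fresh endpoints, each with weight $L/N$, and at most $ps\le L$ visited endpoints, each with weight one. These weights total at most $2L$. So the sum is at most $(2L)^{ps}$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:noise}}

\begin{proof}
Set
\[N=n+d,\qquad L=2\lceil\log N\rceil,\qquad r=\bar\rho_n+\rho_n,\qquad b=\sqrt{Nr/L},\qquad\tau=2e^2bL.\]
By \eqref{eq:routine}, $\bar\rho_n\le\rho_n\|B\|\,\|Z\|_\ti\|Y\|_\ti=O_p(\rho_n\log^2n)$. Hence
\[\tau=2e^2\sqrt{NrL}=O_p(\Delta_n^{1/2}\log^{3/2}n)=O_p(\eta\Delta_n).\]
For the rest of the proof, condition on $(Z,Y)$. The case $x=0$ requires only the bound on $\|H\|$, so assume $\|x\|_\infty=1$.

\vspace{.05in}\noindent\textbf{The moment condition.}
For large $n$ we have $Nr\ge\Delta_n\ge L$ and $N\ge L^3$. That is, $b\ge1$ and $b\ge L\sqrt r$. For even $m$ with $2\le m\le L$, Assumption \ref{as:noise} and $(m-1)!\le L^{m-2}$ give
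\[\E H_{ij}^m\le r\max\{(L\sqrt r)^{m-2},1\}\le rb^{m-2}=b^mL/N.\]
For $m=1$ the moment is zero. For odd $m$ with $3\le m\le L-1$, Cauchy--Schwarz gives $|\E H_{ij}^m|\le(\E H_{ij}^{m-1}\,\E H_{ij}^{m+1})^{1/2}\le b^mL/N$. Since $L$ is even, \eqref{eq:moment} holds.

\vspace{.05in}\noindent\textbf{The spectral norm.}
Apply Lemma \ref{lem:walk} to the standard basis vectors, with $p=1$ and $s=L$. This gives $\E\|H\|^L\le\E\,\mathrm{tr}(H^L)\le N(2bL)^L$. By Markov's inequality,
\[\pr(\|H\|>\tau/e)\le Ne^{-L}\le1/N.\]

\vspace{.05in}\noindent\textbf{Low powers.}
For $1\le s\le L/2$, the even integer $p=2\lfloor L/(2s)\rfloor$ satisfies $L/2\le ps\le L$. By Lemma \ref{lem:walk} and Markov's inequality,
\[\pr\big(|(H^sx)_i|>\tau^s\big)\le e^{-2ps}\le e^{-L}\le N^{-2}.\]
The union of these events over $i\le N$ and $s\le L/2$ has probability at most $L/(2N)$.

\vspace{.05in}\noindent\textbf{High powers.}
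If $\|H\|\le\tau/e$ and $s>L/2\ge\log N$, then
\[\|H^sx\|_\infty\le\|H\|^s\|x\|_2\le\tau^se^{-s}\sqrt N\le\tau^s.\]

Altogether, the conclusion fails with conditional probability at most $L/N$. This bound does not depend on $(Z,Y)$ and tends to zero.
\end{proof}

\end{document}
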